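\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
{\large\bf A note on finite-time and fixed-time synchronization\\ of directed networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lu, Liu and Chen proved fixed-time synchronization of nonlinearly coupled QUAD (one-sided Lipschitz) systems on undirected graphs. We treat arbitrarily switching directed graphs with bounded weights, which contain at almost every instant a spanning tree with weights bounded below. Let the coupling $\Phi$ be continuous, with $|\Phi(z)|$ comparable to $\phi(|z|)$ for a continuous, nondecreasing, doubling function $\phi$ vanishing only at $0$. We prove that strong coupling synchronizes all such networks in fixed time if and only if $\Phi(z)$ is a positive multiple of $z$ and $\int_0^\infty ds/\phi(s)<\infty$. The gain and the settling time are explicit and independent of the state dimension. The usual componentwise coupling works for Lipschitz nodes. Under QUAD alone it fails in high dimension, for every nonlinear $\phi$, even on a fixed balanced graph.
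\end{abstract}

Key words: Fixed-time synchronization; Directed graph; Switching topology; QUAD condition; Gaussian width

\section{Introduction}
A system is finite-time stable when its solutions arrive at the equilibrium and do not merely approach it (Haimo 1986; Bhat and Bernstein 2000). It is fixed-time stable when one deadline serves all initial states (Polyakov 2012). Lu, Liu and Chen (2016) characterized both properties of $\dot V=-\mu(V)$ through the integral of $1/\mu$. They applied this to the network
\begin{equation}\label{model}
\dot x_i=f(t,x_i)+\alpha\sum_{j=1}^N a_{ij}(t)\Phi(x_j-x_i),\qquad x_i\in\R^n,\quad i=1,\dots,N,
\end{equation}
with autonomous $f$ satisfying the QUAD condition
\begin{equation}\label{quad}
(u-v)^T(f(t,u)-f(t,v))\le\delta|u-v|^2 .
\end{equation}
Their coupling applies a scalar function to each component. Their Theorem 2 gives finite-time synchronization, and their Theorem 3 gives fixed-time synchronization by using two couplings in succession. Both proofs differentiate the variance of the states and need symmetric coupling matrices.

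For directed graphs, the closest result we know is that of Cao and Ren (2014). They obtain finite-time consensus with a signed-power coupling, under switching with a dwell time, when $f$ is Lipschitz and acts on each coordinate separately. Wang and Xiao (2010) treat integrators on undirected or detail-balanced graphs, and Liu and Chen (2015) treat QUAD nodes with symmetric matrices. Lu, Liu and Chen (2021) allow directed pinned networks, but place the nonlinearity on the tracking error or on the sum over neighbors. Fixed-time protocols for integrators on switching graphs are given by G\'omez-Guti\'errez et al.\ (2018) and Aldana-L\'opez et al.\ (2019). Couplings that preserve the direction of $x_j-x_i$ were studied for integrators by Wei et al.\ (2017) and Karimian and Tron (2019), and Yang et al.\ (2016) studied linearly coupled nonlinear nodes on switching digraphs. These works do not decide whether the theorem of Lu, Liu and Chen holds without symmetry.

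This letter answers that question, under the following assumptions. Throughout, $N\ge2$ and $M\ge1$.
\begin{itemize}
\item \emph{Graphs.} $\mathcal A(N,M)$ is the set of measurable matrices $A(t)$ with $0\le a_{ij}(t)\le M$ and the following property. For almost every $t$ there is a root $r$ such that each node $i$ has a path $i=i_0,\dots,i_\ell=r$ with all $a_{i_mi_{m+1}}(t)\ge1$. The root may change with $t$, and there is no dwell time.
\item \emph{Gains.} A function $\phi:[0,\infty)\to[0,\infty)$ is \emph{admissible} if it is continuous, nondecreasing, zero only at $0$, and satisfies $\phi(2s)\le2^q\phi(s)$ for some $q\ge1$. Then $\phi(\lambda s)\le(2\lambda)^q\phi(s)$ for all $\lambda\ge1$.
\end{itemize}
The doubling inequality follows from the semi-norm property assumed by Lu, Liu and Chen, whose gain is $\phi(s)=\mu(s^2)/s$. We use the constants
\begin{equation}\label{const}
C=(MN^{35q})^N,\qquad \Gamma=2^{q+2}C .
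\end{equation}

Our main result (Theorem \ref{fixed}) gives the following for $A\in\mathcal A(N,M)$ and admissible $\phi$. If $\Phi(z)=\phi(|z|)z/|z|$, $I=\int_0^\infty ds/\phi(s)<\infty$ and $\alpha\ge\Gamma\delta I$, then QUAD nodes in any dimension synchronize by the time $\Gamma I/\alpha$. The theorem also covers the two-stage protocol, certain non-QUAD dynamics, and componentwise coupling of Lipschitz nodes. Theorem \ref{iff} shows that, among continuous couplings of size comparable to $\phi(|z|)$, preservation of direction and convergence of the integral are necessary as well as sufficient.

Two features of the undirected theorem are not retained: componentwise coupling of arbitrary QUAD nodes, and non-monotone gains. Theorem \ref{torus} and Remark \ref{mono} show that both fail on directed graphs.

The difficulty is that (\ref{quad}) limits only the growth of mutual distances, so $f$ may rotate and contract the configuration at any speed. We therefore use Gaussian widths, which cannot increase under such motions by the Sudakov--Fernique inequality. The perimeter of the convex hull, and its average over planar projections, have served as Lyapunov functions for gathering robots (Barel et al.\ 2019; Braun et al.\ 2020). Here we add widths in which one node receives a bonus, and combine them over $N-1$ scales.

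To develop this, consider locally absolutely continuous $x_i(t)\in\R^n$ satisfying, almost everywhere,
\begin{equation}\label{basic}
\dot x_i=h_i(t)+\alpha F_i,\qquad F_i=\sum_k a_{ik}(t)\,\phi(|x_k-x_i|)\frac{x_k-x_i}{|x_k-x_i|},
\end{equation}
\begin{equation}\label{drift}
(x_i-x_j)^T(h_i-h_j)\le\varepsilon|x_i-x_j|\qquad\text{for all }i,j.
\end{equation}
Here $\alpha>0$, $\varepsilon\ge0$, $A\in\mathcal A(N,M)$, $\phi$ is admissible, and terms with $x_k=x_i$ are zero. Let $D=\max_{i,j}|x_i-x_j|$. Let $g$ be a standard Gaussian vector in $\R^n$, and put $y_i=g^Tx_i$. For $c\in\R^N$ define
\[
W_c(x)=\E\max_i(y_i+c_i).
\]
The next lemma is a quantitative Sudakov--Fernique inequality. Its proof follows the interpolation argument of Chatterjee (2005).

\begin{lemma}\label{sf}
For any two configurations $x$ and $x'$,
\[
W_c(x')-W_c(x)\le\sum_{i<j}\big(|x_i'-x_j'|-|x_i-x_j|\big)_+ .
\]
\end{lemma}
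\begin{proof}
Let $g'$ be an independent copy of $g$, and set $Z_i=\sqrt{1-s}\,g^Tx_i+\sqrt s\,g'^Tx_i'+c_i$ for $0\le s\le1$. The standard deviation $\sigma_{ij}(s)$ of $Z_i-Z_j$ moves monotonically from $|x_i-x_j|$ to $|x_i'-x_j'|$. For $\lambda>0$ put $S=\lambda^{-1}\log\sum_ie^{\lambda Z_i}$ and $p_i=e^{\lambda(Z_i-S)}$. Gaussian integration by parts gives, for $0<s<1$,
\[
\frac{d}{ds}\E S=\sum_{i<j}\lambda\,\E[p_ip_j]\,\sigma_{ij}\frac{d\sigma_{ij}}{ds}.
\]
With $z=Z_i-Z_j$ we have $\lambda p_ip_j\le\lambda e^{\lambda z}/(1+e^{\lambda z})^2$, and the right side has integral $1$ over $z\in\R$. When $\sigma_{ij}>0$, the density of $Z_i-Z_j$ is at most $1/\sigma_{ij}$. Hence $0\le\lambda\E[p_ip_j]\sigma_{ij}\le1$. Integrate in $s$ and let $\lambda\to\infty$.
\end{proof}

Put $\theta=1/(12N^2)$, $W=\E\max_iy_i$ and $\Delta_j=\max_iy_i-y_j$. For $R>0$ let
\[
P_j(R)=\E(1-\Delta_j/R)_+ .
\]
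If $c_j=R$ and the other entries of $c$ vanish, then $W_c=W+RP_j(R)$; call this function $W_{j,R}$. Our building blocks are the Lipschitz functions
\[
U_{j,R}=\max\{W,\;W_{j,R}-\theta R\},\qquad 0\le W\le U_{j,R}\le W+R .
\]

\begin{lemma}\label{der}
Under (\ref{basic}) and (\ref{drift}), for almost every $t$ we have $\dot D\le\varepsilon$ and
\begin{equation}\label{dU}
\dot U_{j,R}\le N^2\varepsilon+\alpha NM\phi(2R/\theta).
\end{equation}
If moreover $P_j(R)>\theta$, and some $k$ has $a_{jk}\ge1$ and $|x_k-x_j|\ge2R/\theta$, then $\alpha\theta^2\phi(|x_k-x_j|)/8$ may be subtracted from the right side of (\ref{dU}).
\end{lemma}
\begin{proof}
We discard a null set of times, so that all the derivatives exist, a maximum has the derivative of any function attaining it, and $x_i=x_j$ implies $\dot x_i=\dot x_j$.

If $|x_i-x_j|=D>0$, then $(x_i-x_j)^T(x_k-x_i)\le0$ for every $k$, and the same holds with $i,j$ exchanged. So $\dot D\le\varepsilon$. If $D=0$, then $\dot D=0$.

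By (\ref{drift}), as $\eta\downarrow0$, each mutual distance in $x(t+\eta)$ exceeds the corresponding distance in $x(t)+\eta\alpha F$ by at most $\eta\varepsilon+o(\eta)$. Lemma \ref{sf} and dominated convergence give
\[
\dot W_c\le N^2\varepsilon+\alpha\,\E\max_{i\in\mathcal I}g^TF_i ,
\]
where $\mathcal I$ is the random set of maximizers of $y_i+c_i$. A maximizer $i$ of $y_i$ has $g^TF_i\le0$. Thus $\dot W\le N^2\varepsilon$, which proves (\ref{dU}) when $P_j(R)\le\theta$.

Suppose $P_j(R)>\theta$. The event $B=\{\Delta_j<R\}$ has probability at least $\theta$, and on it $\mathcal I=\{j\}$. On $\{\Delta_j>R\}$, the set $\mathcal I$ consists of maximizers of $y_i$. The event $\{\Delta_j=R\}$ is null. Writing $\rho_k=|x_k-x_j|$ and $\xi_k=(y_k-y_j)/\rho_k$, we obtain
\[
\dot U_{j,R}\le N^2\varepsilon+\alpha\sum_{k:\,\rho_k>0}a_{jk}\phi(\rho_k)\,\E[\xi_k1_B].
\]
Each $\xi_k$ is standard normal, so a term with $\rho_k<2R/\theta$ is at most $M\phi(2R/\theta)$. If $\rho_k\ge2R/\theta$, then $\xi_k<\theta/2$ on $B$. The normal density is below $1/2$, so $\Pp(B\cap\{\xi_k\le-\theta/2\})\ge\theta/2$. Therefore
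\[
\E[\xi_k1_B]\le-\frac{\theta^2}4+\int_0^{\theta/2}\frac u2\,du\le-\frac{\theta^2}8 .
\]
Both assertions follow.
\end{proof}

We can now bound the time needed to halve the diameter.

\begin{theorem}\label{half}
Let $d>0$ and $\tau(d)=Cd/(\alpha\phi(d))$. Suppose that $D(t_0)\le d$, and that (\ref{basic}) and (\ref{drift}) hold on $[t_0,t_0+\tau(d)]$ with $\varepsilon=\alpha\phi(d)/(4C)$. Then $D\le5d/4$ on this interval, and $D(t_0+\tau(d))\le d/2$.
\end{theorem}
\begin{proof}
Since $\dot D\le\varepsilon$ and $\varepsilon\tau(d)=d/4$, it suffices to find one time in the interval at which $D\le d/4$. Assume there is none.

\emph{Step 1: the scales.} Put
\[
\Lambda=(4/\theta^2)^q,\qquad K=2^{q+5}\theta^{-2}N^3M\Lambda,\qquad s_{N-1}=\frac d{16N}.
\]
By continuity of $\phi$, choose $0<s_0<\dots<s_{N-1}$ so that the numbers $v_m=\phi(s_m)$ satisfy $v_{m+1}=Kv_m$. For $m\le N-2$ let $R_m=s_m/\theta$. Doubling gives
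\begin{equation}\label{scales}
\phi(2R_m/\theta)\le\Lambda v_m<2^{-q}Kv_m\le\phi(s_{m+1}/2).
\end{equation}
In particular $s_m\le R_m\le2R_m/\theta<s_{m+1}/2$. Since $N\ge2$ and $q\ge1$,
\[
K=2^{q+5}\cdot144N^7\cdot(576N^4)^qM\le MN^{35q}.
\]
Hence $\phi(d)\le(32N)^qK^{N-1}v_0\le Cv_0$, and so $\varepsilon\le\alpha v_0$. Define
\[
U=\sum_{m=0}^{N-2}\sum_{j=1}^N\frac{U_{j,R_m}}{v_m}\ \ge0 .
\]
At time $t_0$ we have $W\le\sum_{i>1}\E(y_i-y_1)_+\le(N-1)d$, and $R_m\le d$. Thus
\begin{equation}\label{U0}
U(t_0)\le N^3d/v_0\le\alpha N^3\tau(d).
\end{equation}

\emph{Step 2: a stretched edge.} Fix a time at which the graph has a root $r$, and let $w_i=\Pp(\Delta_i=0)$. Keeping only two nodes at distance $D$ shows that $W\ge D/\sqrt{2\pi}$. By the Cauchy--Schwarz inequality,
\[
W=\E\max_i(y_i-y_r)\le\sum_i\E\big[(y_i-y_r)_+1_{\{\Delta_i=0\}}\big]\le\sum_i|x_i-x_r|\sqrt{w_i/2}.
\]
So some $i$ has $|x_i-x_r|\sqrt{w_i}\ge D/(2N)$. For this node,
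\[
w_i\ge\frac1{4N^2}=3\theta,\qquad |x_i-x_r|\ge\frac D{2N}>s_{N-1}.
\]
Take a simple path $i=i_0,\dots,i_\ell=r$ with weights at least $1$. Let $m\ge0$ be the least index with $|x_{i_{m+1}}-x_i|>s_{m+1}$. It exists, and $m\le N-2$. Put $j=i_m$ and $k=i_{m+1}$. Then $|x_j-x_i|\le s_m$, so
\[
|x_k-x_j|\ge s_{m+1}/2>2R_m/\theta,\qquad
P_j(R_m)\ge P_i(R_m)-\frac{\E|y_i-y_j|}{R_m}\ge w_i-\theta>\theta .
\]

\emph{Step 3: decrease.} Apply (\ref{dU}) to every term of $U$, and the last assertion of Lemma \ref{der} to the pair $(j,m)$ just found. By (\ref{scales}), for almost every $t$,
\[
\dot U\le\frac{N^4\varepsilon}{v_0}+\alpha N^3M\Lambda-\alpha2^{-q-3}\theta^2K
\le\alpha N^4-3\alpha N^3M\Lambda\le-2\alpha N^3 .
\]
Together with (\ref{U0}), this makes $U(t_0+\tau(d))$ negative, a contradiction.
\end{proof}

\section{Applications: synchronization and consensus on directed graphs}
We return to (\ref{model}) with $A\in\mathcal A(N,M)$. The field $f$ is measurable in $t$, continuous in the state and bounded on bounded sets. Solutions are locally absolutely continuous. They need not be unique, and our upper bounds hold for all of them.

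\subsection{Finite-time synchronization}
To treat both kinds of coupling at once, split $z\in\R^n$ into blocks of coordinates $z^1,z^2,\dots$, and let $\|z\|=\max_b|z^b|$. For admissible $\phi$ define
\begin{equation}\label{coupling}
\Phi(z)^b=\phi(|z^b|)\frac{z^b}{|z^b|},
\end{equation}
with value $0$ when $z^b=0$. Assume that, for a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ and every block $b$,
\begin{equation}\label{mod}
(u^b-v^b)^T\big(f^b(t,u)-f^b(t,v)\big)\le|u^b-v^b|\,\omega(\|u-v\|).
\end{equation}
From now on $D=\max_{i,j}\|x_i-x_j\|$. Two cases are of main interest.
\begin{itemize}
\item With a single block, $\Phi$ preserves direction, and (\ref{mod}) with $\omega(s)=\delta s$ is exactly (\ref{quad}).
\item With $n$ blocks, $\Phi$ is the componentwise coupling of Lu, Liu and Chen. Condition (\ref{mod}) holds with $\omega(s)=\delta s$ if $f$ is $\delta$-Lipschitz in the maximum norm.
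\end{itemize}
For $n=1$ the two cases coincide. Solutions exist for all $t\ge0$. Indeed, the coupling does not increase $\max_i\|x_i\|$, and subdividing a segment shows that (\ref{mod}) also holds with $\omega(1)(1+s)$ in place of $\omega(s)$.

\begin{lemma}\label{net}
Assume (\ref{coupling}) and (\ref{mod}). If $d>0$, $D(t_0)\le d$ and $\alpha\phi(2d)\ge\Gamma\omega(2d)$, then $D(t_0+\tau(d))\le d/2$, and $D(t)\le5d/4$ for all $t\ge t_0$.
\end{lemma}
\begin{proof}
By doubling and (\ref{const}), $\omega(2d)\le\varepsilon:=\alpha\phi(d)/(4C)$. While $D\le2d$, each block satisfies (\ref{basic}) and (\ref{drift}) with $h_i(t)=f^b(t,x_i(t))$, so $\dot D\le\varepsilon$. Hence $D$ cannot reach $2d$ during $[t_0,t_0+\tau(d)]$, and Theorem \ref{half} applies to every block. Repeating the argument on consecutive intervals of length $\tau(d)$ gives the bound for all later times.
\end{proof}

Monotonicity of $\phi$ converts halving times into an integral:
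\begin{equation}\label{sum}
\tau(d)\le\frac{2C}\alpha\int_{d/2}^d\frac{ds}{\phi(s)}\le\frac\Gamma\alpha\int_{d/2}^d\frac{ds}{\phi(s)} .
\end{equation}

\begin{theorem}\label{finite}
Assume (\ref{coupling}) and (\ref{mod}), with $\phi$ admissible and $\int_0^1ds/\phi(s)<\infty$. Let $d>0$ and $D(0)\le d$, and suppose that $\alpha\phi(s)\ge\Gamma\omega(s)$ for $0<s\le2d$. Then system (\ref{model}) is synchronized for all
\[
t\ge\frac\Gamma\alpha\int_0^d\frac{ds}{\phi(s)} .
\]
If $\omega(s)=\delta s$, the gain condition holds whenever $\alpha\ge\Gamma\delta\int_0^{2d}ds/\phi(s)$.
\end{theorem}
\begin{proof}
Let $d_k=2^{-k}d$ and $t_k=\sum_{l=0}^{k-1}\tau(d_l)$. By induction, Lemma \ref{net} gives $D(t_k)\le d_k$ and $D(t)\le5d_k/4$ for $t\ge t_k$. By (\ref{sum}), every $t_k$ is at most the stated time. Let $k\to\infty$. The last claim follows from $s/\phi(s)\le\int_0^sdu/\phi(u)$.
\end{proof}

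\subsection{Fixed-time synchronization}
Besides (\ref{model}), we consider the two-stage protocol of Lu, Liu and Chen:
\begin{equation}\label{two}
\dot x_i=f(t,x_i)+\begin{cases}\beta\sum_ja_{ij}(t)\Psi(x_j-x_i),&t<t^*,\\[2pt]
\alpha\sum_ja_{ij}(t)\Phi(x_j-x_i),&t\ge t^*.\end{cases}
\end{equation}
Here $\beta>0$, and $\Psi$ is built as in (\ref{coupling}) from a second gain $\psi$. Since $A$ depends on time, the two stages may use different graphs.

\begin{theorem}\label{fixed}
Let $A\in\mathcal A(N,M)$, assume (\ref{coupling}) and (\ref{mod}), and let $\phi,\psi$ be admissible with exponent $q$.
\begin{enumerate}
\item Suppose that $I=\int_0^\infty ds/\phi(s)<\infty$ and $\alpha\phi\ge\Gamma\omega$ on $(0,\infty)$. Then every solution of (\ref{model}) is synchronized for all $t\ge\Gamma I/\alpha$. If $\omega(s)=\delta s$, it suffices that $\alpha\ge\Gamma\delta I$.
\item Suppose that $I_0=\int_0^4ds/\phi(s)$ and $I_1=\int_1^\infty ds/\psi(s)$ are finite, that $\alpha\phi\ge\Gamma\omega$ on $(0,4]$, and that $\beta\psi\ge\Gamma\omega$ on $[2,\infty)$. Take $t^*=\Gamma I_1/\beta$. Then every solution of (\ref{two}) is synchronized for all
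\[
t\ge\Gamma\Big(\frac{I_0}\alpha+\frac{I_1}\beta\Big).
\]
If $\omega(s)=\delta s$, it suffices that $\alpha\ge\Gamma\delta I_0$ and $\beta\ge2\Gamma\delta I_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Theorem \ref{finite} with any $d>D(0)$.

For part 2, choose $k\ge1$ with $D(0)\le2^k$. Apply Lemma \ref{net} to the first-stage system with $d=2^k,2^{k-1},\dots,2$. By (\ref{sum}), $D\le1$ at some time not later than $t^*$. One more application, with $d=1$, gives $D(t^*)\le5/4$. Now use Theorem \ref{finite} from time $t^*$ with $d=2$. For the last claim, note that $s/\psi(s)\le2\int_{s/2}^sdu/\psi(u)\le2I_1$ when $s\ge2$.
\end{proof}

\begin{remark}
The bounds do not involve $n$, and (\ref{mod}) allows dynamics that are not QUAD. For example, take $\phi(s)=s^p+s^q$ with $0<p<1<q$, and $\omega(s)=\delta(s+s^p)$. Then any $\alpha\ge2\Gamma\delta$ gives synchronization by the time $\frac\Gamma\alpha\big(\frac1{1-p}+\frac1{q-1}\big)$.
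\end{remark}

\subsection{Necessary and sufficient conditions}
We now drop the form (\ref{coupling}) and ask which couplings work for all QUAD nodes. Distances are Euclidean. Call $\Phi$ \emph{direction-preserving} if $\Phi(z)$ is a positive multiple of $z$ for every $z\ne0$.

\begin{theorem}\label{iff}
Fix $n\ge1$. Let $\Phi:\R^n\to\R^n$ be continuous, with $\phi(|z|)\le|\Phi(z)|\le\kappa\phi(|z|)$ for an admissible $\phi$ and a constant $\kappa$. Consider all solutions of (\ref{model}) with $A\in\mathcal A(N,M)$ and $f$ satisfying (\ref{quad}).
\begin{enumerate}
\item For every $N,M$ and $\delta\ge0$ there are $\alpha>0$ and $T$ such that all these solutions are synchronized for $t\ge T$, if and only if $\Phi$ is direction-preserving and $\int_0^\infty ds/\phi(s)<\infty$.
\item For every $N,M$, $\delta\ge0$ and $d>0$ there is $\alpha>0$ such that all these solutions with $D(0)\le d$ synchronize in finite time, if and only if $\Phi$ is direction-preserving and $\int_0^1ds/\phi(s)<\infty$.
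\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Along a given solution, multiply $a_{ij}(t)$ by the ratio $|\Phi(x_j-x_i)|/\phi(|x_j-x_i|)\in[1,\kappa]$ whenever $x_i\ne x_j$. The solution then solves a system with the single-block coupling (\ref{coupling}) and weights in $\mathcal A(N,\kappa M)$. Apply Theorems \ref{finite} and \ref{fixed}.

\emph{Necessity of the direction.} If $\Phi(z_0)=-\lambda z_0$ with $\lambda>0$ and $z_0\ne0$, take $N=2$, $a_{12}=1$, $a_{21}=0$ and $f(u)=-\alpha\lambda u$. Then $(x_1,x_2)=(-z_0,0)$ is an equilibrium for every $\alpha$.

Suppose next that $z_0\ne0$ and $\Phi(z_0)\notin\R z_0$. We construct a periodic unsynchronized solution on a directed ring. Let $\hat z=z_0/|z_0|$, and let $e$ be the unit vector along the component of $\Phi(z_0)$ orthogonal to $z_0$. Put
\[
e_1=-\sin\tfrac\pi N\,\hat z+\cos\tfrac\pi N\,e,\qquad e_2=\cos\tfrac\pi N\,\hat z+\sin\tfrac\pi N\,e,
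\]
with $N\ge3$ so large that $e_1^T\Phi(z_0)>0$. Let $J=e_2e_1^T-e_1e_2^T$ and $\rho=|z_0|/(2\sin\frac\pi N)$, so that $e^{2\pi J/N}\rho e_1-\rho e_1=z_0$.

Choose a continuous $2\pi$-periodic function $m\ge1$, large near $0$, such that the mean $\bar G$ of
\[
G(\vartheta)=m(\vartheta)e^{-\vartheta J}\Phi(e^{\vartheta J}z_0)
\]
has $e_1^T\bar G>0$. Write $\bar G=c\rho e_1+c'\rho e_2+w$, with $c>0$ and $w$ orthogonal to $e_1,e_2$. Let $\zeta$ be a periodic primitive of $G-\bar G$. The numbers $N$, $\rho$ and $M=\max m$ do not depend on $\alpha$.

Given $\alpha$ and a large $\Omega$, define for $k$ modulo $N$
\[
\vartheta_k=\Omega t+\frac{2\pi k}N,\qquad a_{k,k+1}(t)=m(\vartheta_k),\qquad
x_k(t)=e^{\vartheta_kJ}\Big(\rho e_1+\frac\alpha\Omega\zeta(\vartheta_k)\Big),
\]
and let the other weights vanish. Then
\[
\dot x_k=\Omega Jx_k+\alpha m(\vartheta_k)\Phi(e^{\vartheta_kJ}z_0)-\alpha e^{\vartheta_kJ}\bar G .
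\]
Up to errors $O(1/\Omega)$, uniform in $t$, we have $e^{\vartheta_kJ}z_0=x_{k+1}-x_k$ and $e^{\vartheta_kJ}\bar G=(c+c'J)x_k+w$. By continuity of $\Phi$,
\[
\dot x_k=f_0(x_k)+r_k(t)+\alpha a_{k,k+1}(t)\Phi(x_{k+1}-x_k),
\]
where $f_0(u)=(\Omega-\alpha c')Ju-\alpha cu-\alpha w$, and the continuous functions $r_k$ tend uniformly to $0$ as $\Omega\to\infty$. Set
\[
f(t,u)=f_0(u)+\sum_k\Big(1-\frac{2|u-x_k(t)|}{|z_0|}\Big)_+r_k(t).
\]
For large $\Omega$, all mutual distances lie in $[|z_0|/2,3\rho]$, so $x$ solves (\ref{model}). For large $\Omega$, the sum also has Lipschitz constant below $\alpha c$ in $u$, so (\ref{quad}) holds with $\delta=0$. This solution never synchronizes.

\emph{Necessity of the integrals.} Take $f=0$, $N=2$, $a_{12}=1$ and $a_{21}=0$. Then $\dot D\ge-\alpha\kappa\phi(D)$, so synchronization takes time at least $(\alpha\kappa)^{-1}\int_0^{D(0)}ds/\phi(s)$.
\end{proof}

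For $n\ge2$, a componentwise coupling preserves direction only if it is linear. The ring above therefore defeats all the nonlinear ones, but it uses time-dependent weights and dynamics. The next theorem removes this time dependence, at the price of a large dimension.

\begin{theorem}\label{torus}
Let $\phi:\R\to\R$ be continuous, odd and not linear, and let $\Phi$ apply $\phi$ to each component. There are a dimension $n$ and a fixed strongly connected graph, with unit weights and all in- and out-degrees equal to $2$, with the following property. For every $\alpha>0$ there is an autonomous, globally Lipschitz $f$, satisfying (\ref{quad}) with some $\delta<0$, for which (\ref{model}) has an equilibrium with all $x_i$ distinct.
\end{theorem}
\begin{proof}
We find a configuration in which the coupling increases every mutual distance. Integrals below are averages over the circle or over the torus $\mathbb T^2=(\R/2\pi\mathbb Z)^2$. For a smooth function $u$ on $\mathbb T^2$ put $H_u=\phi(\partial_1u)+\phi(\partial_2u)$ and
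\[
E_u(s)=\int\big(2u(\vartheta)-u(\vartheta+s)-u(\vartheta-s)\big)H_u(\vartheta)\,d\vartheta .
\]

\emph{Step 1: positivity away from $s=0$.} Choose $B>0$ with $\phi$ not linear on $[-B,B]$. The function $\phi(B\cos\vartheta)$ is even, has mean zero, and is not a multiple of $\cos\vartheta$. Hence $\int\cos k\vartheta\,\phi(B\cos\vartheta)\ne0$ for some $k\ge2$. Let
\[
X=B\sin\vartheta+\eta\cos k\vartheta,\quad T_1=\int B\sin\vartheta\,\phi(X'),\quad T_k=\int\eta\cos k\vartheta\,\phi(X').
\]
For small $\eta$ of the appropriate sign, $T_k<0$. Since $\int X''\phi(X')=0$, we have $T_1=-k^2T_k$. So $u=X(\vartheta_1)$ has
\[
E_u(s)=4|T_k|\Big(k^2\sin^2\frac{s_1}2-\sin^2\frac{ks_1}2\Big),
\]
which is positive unless $s_1=0$ modulo $2\pi$. Adding the corresponding expression for $X(\vartheta_2)$ gives a function that is positive on $\mathbb T^2\setminus\{0\}$.

\emph{Step 2: positivity to second order at $s=0$.} For all $a,b$ we have $\int\partial_a\partial_bu\;\phi(\partial_bu)=0$. Taylor's formula therefore gives
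\[
E_u(s)=Q_1s_1^2+Q_2s_2^2+O(|s|^4),
\]
where $Q_1=-\int\partial_1^2u\;\phi(\partial_2u)$ and $Q_2=-\int\partial_2^2u\;\phi(\partial_1u)$.

There is a smooth periodic $Y$ with $\int\phi(Y')\ne0$. Otherwise, approximating the step function with values $a,b,-a-b$ on three equal arcs would show that $\phi$ is additive, hence linear. Take $u=Y(\vartheta_1)\cos\vartheta_2+Z(\vartheta_2)$. The function $\gamma(\vartheta_2)=\int\phi(Y'(\vartheta_1)\cos\vartheta_2)\,d\vartheta_1$ is nonzero at $0$ and zero at $\pi/2$, so it is not constant. The contribution of $Z$ to $Q_2$ is $-\int Z''\gamma$, and we can choose a smooth periodic $Z$ that makes $Q_2>0$.

The reflection $\vartheta_2\mapsto-\vartheta_2$ preserves $Q_2$ and reverses the sign of $Q_1$. Exchanging the variables exchanges $Q_1$ and $Q_2$. We thus obtain four functions whose $E$'s sum to $2Q_2|s|^2+O(|s|^4)$. Add sufficiently many copies of the two functions of Step 1. By compactness, we get a list $u_1,\dots,u_p$ and a constant $c>0$ with
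\begin{equation}\label{pos}
\sum_{b=1}^pE_{u_b}(s)\ge c|s|^2\qquad\text{on }\mathbb T^2,
\end{equation}
where $|s|$ is the distance to $0$.

\emph{Step 3: the network.} Let $h=2\pi/L$. The nodes are the points of the grid $\mathcal G=(h\mathbb Z/2\pi\mathbb Z)^2$, and node $i$ receives from $i+(h,0)$ and $i+(0,h)$. Index the $n=pL^2$ coordinates by pairs $(b,\sigma)$ with $\sigma\in\mathcal G$, and set $x_i^{b,\sigma}=u_b(i+\sigma)/h$.

The coupling $F_i=\sum_ja_{ij}\Phi(x_j-x_i)$ has coordinates $H_b^h(i+\sigma)$. Here $H_b^h$ is $H_{u_b}$ with derivatives replaced by forward difference quotients, so $H_b^h\to H_{u_b}$ uniformly as $L\to\infty$. With $s=j-i$, summation by parts gives
\[
\frac h{L^2}(x_j-x_i)^T(F_j-F_i)=\sum_b\frac1{L^2}\sum_{\vartheta\in\mathcal G}\big(2u_b(\vartheta)-u_b(\vartheta+s)-u_b(\vartheta-s)\big)H_b^h(\vartheta).
\]
The second differences, divided by $|s|^2$, are bounded and Lipschitz in $\vartheta$, uniformly in $s\ne0$. The right side is therefore $\sum_bE_{u_b}(s)+o(1)|s|^2$, uniformly in $s$. By (\ref{pos}), for large $L$,
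\[
(x_j-x_i)^T(F_j-F_i)>0\qquad\text{for all }i\ne j .
\]

\emph{Step 4: the node dynamics.} We use the classical correspondence between monotone and nonexpansive maps (Minty 1962). By Step 3, for small $\nu>0$ the map $x_i\mapsto x_i-\nu F_i$ has a Lipschitz constant $\lambda<1$. By the theorem of Kirszbraun (1934), it extends to a map $S:\R^n\to\R^n$ with the same constant. Put $f(u)=\alpha(S(u)-u)/\nu$. Then (\ref{quad}) holds with $\delta=-\alpha(1-\lambda)/\nu$, and $f(x_i)+\alpha F_i=0$ for all $i$.
\end{proof}

The field $f$ depends on $\alpha$. Thus, for componentwise coupling on a directed graph, there need not be any sufficient gain depending only on $\delta$, $n$, $\phi$ and the graph. This applies to the signed powers $|s|^p\operatorname{sign}s$ for all $p>0$ other than $1$.

\begin{remark}\label{mono}
In the undirected finite-time theorem, $\phi(s)/s$ is required to be monotone, but $\phi$ is not. This is insufficient on directed graphs, even for $n=1$.

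Let $d_k=10^{-7^k}$. Put $\phi(s)=\sqrt s$, except that $\phi$ is affine on each of $[d_k^5,d_k^3]$ and $[d_k^3,2d_k^3]$, is continuous, and has $\phi(d_k^3)=\sqrt{d_k}$. Then $\phi(s)/s$ is nonincreasing, so $\phi$ is doubling, and $\phi(s)\ge\sqrt s$.

For $d=d_k$, place nodes $0,1,2,3$ at $0$, $d$, $d+d^3$, $d+2d^3$. Use the weights $a_{10}=a_{21}=a_{31}=1$ and $a_{12}=a_{23}=1-\sqrt2\,d$. The coupling at each of the nodes $1,2,3$ equals $-\alpha\sqrt{2d^3}$. So this is an equilibrium for $f(u)=\alpha\sqrt{2d}\min\{u,d\}$. For any $\alpha,\delta>0$, this $f$ satisfies (\ref{quad}) once $k$ is large.
\end{remark}

\subsection{Finite-time and fixed-time consensus}
For $f=0$ we may take $\omega=0$, and no gain condition remains. With $\alpha=1$, Theorem \ref{finite} gives consensus by the time $\Gamma\int_0^{D(0)}ds/\phi(s)$ whenever this integral is finite. The constant $\Gamma$ is far larger than what is available for undirected graphs. A standard slowly mixing digraph shows that growth of this order is unavoidable.

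\begin{proposition}\label{low}
Let $n=1$, $f=0$ and $\alpha=1$, and let $\Phi$ be given by (\ref{coupling}) with $\phi$ admissible. There is a constant matrix in $\mathcal A(N,1)$ such that, for each $d>0$, some solution with $D(0)=d$ does not reach consensus before the time $(N-2)!\int_0^dds/\phi(s)$.
\end{proposition}
\begin{proof}
For $k<N$, let node $k$ receive with weight $1$ from node $k+1$ and from all nodes $l<k$. Node $N$ receives nothing. On the cone $x_1\ge\dots\ge x_N=0$, the equality $x_k=x_{k+1}$ implies $\dot x_k\ge\dot x_{k+1}$. By Nagumo's viability theorem, some solution starting at $(d,0,\dots,0)$ stays in this cone.

Put $u_k=x_k-x_{k+1}$, $u_0=0$ and $V=\sum_{k<N}x_k/(k-1)!$. For $k<N$ we have $\dot x_k\ge(k-1)\phi(u_{k-1})-\phi(u_k)$. The sum telescopes:
\[
\dot V\ge-\frac{\phi(u_{N-1})}{(N-2)!}\ge-\frac{\phi(V)}{(N-2)!}.
\]
Since $V(0)=d$ and consensus requires $V=0$, the claim follows.
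\end{proof}

Hence, for fixed $M$ and $q$, the best constant in Theorems \ref{finite} and \ref{fixed} is $\exp(\Theta(N\log N))$. We have not tried to optimize the number $35$ in (\ref{const}).

\section{Conclusion}
For continuous couplings whose size is comparable to an admissible gain, we have determined when strong coupling synchronizes all QUAD networks with weights in $\mathcal A(N,M)$ in finite or fixed time. The coupling must preserve direction, and the reciprocal of the gain must be integrable. Under these two conditions, symmetry, balance and dwell times are unnecessary, and the bounds are independent of the state dimension. Componentwise coupling remains effective under a Lipschitz condition, but not under QUAD alone. We do not know the least dimension in which Theorem \ref{torus} holds.

\bigskip
\noindent{\bf\Large References}
\begin{description}
\item Aldana-L\'opez, R., G\'omez-Guti\'errez, D., Jim\'enez-Rodr\'iguez, E., S\'anchez-Torres, J.~D., and Loukianov, A.~G. (2019). On predefined-time consensus protocols for dynamic networks. arXiv:1910.08450.
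\item Barel, A., Manor, R., and Bruckstein, A.~M. (2019). Come together: multi-agent geometric consensus. arXiv:1902.01455.
\item Bhat, S.~P., and Bernstein, D.~S. (2000). Finite-time stability of continuous autonomous systems. \emph{SIAM J. Control Optim.}, 38(3), 751--766.
\item Braun, M., Castenow, J., and Meyer auf der Heide, F. (2020). Local gathering of mobile robots in three dimensions. \emph{Proc. SIROCCO 2020}.
\item Cao, Y., and Ren, W. (2014). Finite-time consensus for multi-agent networks with unknown inherent nonlinear dynamics. \emph{Automatica}, 50. arXiv:1302.4761.
\item Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\item G\'omez-Guti\'errez, D., V\'azquez, C.~R., \v Celikovsk\'y, S., S\'anchez-Torres, J.~D., and Ruiz-Le\'on, J. (2018). On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs. arXiv:1811.00111.
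\item Haimo, V.~T. (1986). Finite time controllers. \emph{SIAM J. Control Optim.}, 24(4), 760--770.
\item Karimian, A., and Tron, R. (2019). Bearing-only consensus and formation control under directed topologies. arXiv:1910.00183.
\item Kirszbraun, M.~D. (1934). \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 77--108.
\item Liu, X., and Chen, T. (2015). Fixed-time cluster synchronization for complex networks via pinning control. arXiv:1509.03350.
\item Lu, W., Liu, X., and Chen, T. (2016). A note on finite-time and fixed-time stability. \emph{Neural Networks}, 81, 11--15. Theorem numbers refer to the 2015 preprint, arXiv:1507.07160.
\item Lu, W., Liu, X., and Chen, T. (2021). Finite time convergence of pinning synchronization with linear and nonlinear controllers. arXiv:2103.01397.
\item Minty, G.~J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 341--346.
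\item Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. \emph{IEEE Trans. Autom. Control}, 57(8), 2106--2110.
\item Wang, L., and Xiao, F. (2010). Finite-time consensus problems for networks of dynamic agents. \emph{IEEE Trans. Autom. Control}, 55(4), 950--955.
\item Wei, J., Besselink, B., Wu, J., Sandberg, H., and Johansson, K.~H. (2017). Finite-time consensus protocols for multi-dimensional multi-agent systems. arXiv:1705.02189.
\item Yang, T., Meng, Z., Shi, G., Hong, Y., and Johansson, K.~H. (2016). Network synchronization with nonlinear dynamics and switching interactions. arXiv:1401.6541.
\end{description}

\end{document}
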